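# Occam's Razor Above the Floor: Description Length and Sample Complexity from Algebraic Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The algebraic complexity of an operation table is the least parameter sensitivity with which a matrix-valued factorization can reproduce it. Huh, Horesh and Jeong showed that a quasigroup of order $n$ has the minimum complexity $3n^2$ exactly when it is isotopic to a group, and interpreted this as a form of Occam's razor. We determine how much information a quasigroup can hold at a given complexity. Up to logarithmic factors, $\min\{h^3/D^{5/2},\,h^{6/7}\}$ bits describe all but $D$ entries of any quasigroup of complexity at most $h$, and every exponent is sharp. At $K$ times the floor, $K^3$ plays the role that rank plays in matrix completion. About $nK^3$ random entries are necessary and sufficient to predict most of the table, and a polynomial-time algorithm does so from $O(K^3\log n)$ random rows and columns. Beyond quasigroups, every floor-attaining operation has a short description, although its smallest finite-group realization can have order $2^{\Omega(\sqrt n)}$. Slightly above the floor, compression fails for non-cancellative operations.

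## 1 Introduction

In algebraic completion, a learner sees part of the table of a binary operation and must predict the rest (Power et al., 2022). Some operations are learned from far less data than others. A useful measure of complexity should say how much data an operation of a given complexity can require.

Huh (2025) proposed a candidate: represent symbols by matrices, and measure the least sensitivity of an exact factorization of the table. Experimentally, operations with a lower value generalize better. Huh, Horesh and Jeong (2025), cited below as HHJ, proved that this *algebraic complexity* is at least $3n^2$. Among quasigroups, equality holds precisely for group isotopes. These have $O(n\log n)$-bit descriptions, whereas typical quasigroups need $\Theta(n^2\log n)$ bits.

That argument rests on an equality case and on the enumeration of finite groups. It gives no compression for a table whose complexity is twice the floor, and no bound on the data needed to learn such a table. For non-cancellative operations, HHJ left description length open even at the floor.

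Here we prove a quantitative Occam's razor for quasigroups of every complexity, and determine how far it extends to other operations.

### 1.1 Background: Degrees of Freedom in Matrix vs. Algebraic Completion

**Rank as a Measure of Information.** An $n\times n$ matrix of rank $r$ has about $nr$ degrees of freedom. Under incoherence it can be completed from few random entries (Candès and Recht, 2009), and it is determined by $r$ suitable rows and columns (Goreinov et al., 1997). We prove analogues of these three facts for algebraic complexity.

**Operation Tables.** Balister et al. (2026) show that a table known to be a group is determined by about $\frac n3\log n$ random entries. Gowers and Long (2020) describe the structure of Latin squares with a positive proportion of associative triples. Huh (2026) asks for classes on which a differentiable complexity measure yields tight learning guarantees, and for an exact recovery theorem for its minimizers. Our results concern the first question. They assume no associativity, and at the largest complexity they cover all Latin squares.

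**Origins of the Method.** The link between flatness and description length goes back to Hochreiter and Schmidhuber (1997). We use the realignment of a matrix (Chen and Wu, 2003). The same reshuffling appears in tensor completion (Barak and Moitra, 2016) and in Pisier's (1996) operator Hilbert space. Learning one kernel for many tasks is in the spirit of Maurer (2009), and deriving covers from online learning follows Zhang (2002). The main new step is that sensitivity controls a realigned nuclear norm, although it does not bound the parameters.

### 1.2 Our Contributions

- **From Sensitivity to a Shared Kernel (Section 3):** A factorization of any width is close to a linear model whose kernel lies in an explicit convex set. This set can be learned online.

- **The Description-Length Law (Section 4):** We determine the description length of quasigroups in terms of complexity and permitted error, up to a factor $\log^4 n$. The sample complexity of completion from random entries follows.

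- **Efficient Completion (Section 5):** Convex optimization reconstructs most of a quasigroup from $O(K^3\log n)$ random rows and columns. No algorithm can improve the number of entries read by more than a logarithmic factor.

- **Beyond Quasigroups (Section 6):** Floor-attaining operations have exact descriptions of $\tilde O(n^{5/4})$ bits and approximate descriptions of $\tilde O(n)$ bits. Their finite-group realizations admit no polynomial bound. These results address both parts of a question of HHJ. At any fixed factor above the floor, some operations need $\Omega(n^2)$ bits.

## 2 Theoretical Framework

### 2.1 Modeling Framework

An operation $\circ$ on a set $Q$ of size $n\ge2$ has structure tensor $\delta_{abc}=\mathbb I\{a\circ b=c\}$. It is a *quasigroup* if its table is a Latin square. For complex $d\times d$ matrices, let $\operatorname{Tr}=\frac1d\operatorname{Trace}$ and $\|X\|^2=\operatorname{Tr}(X^\dagger X)$. Parameters $\Theta=(A_a,B_b,C_c)_{a,b,c\in Q}$ of width $d$ define

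$$T_{abc}(\Theta)=\operatorname{Tr}(A_aB_bC_c),\qquad \mathcal H(\Theta)=\sum_{\operatorname{supp}\delta}\big(\|A_aB_b\|^2+\|B_bC_c\|^2+\|C_cA_a\|^2\big).$$

The *algebraic complexity* $\mathcal H_{\inf}(\delta)$ is the infimum of $\mathcal H$ over parameters of width $n$ with $T(\Theta)=\delta$.

In a quasigroup, any two coordinates lie in exactly one supported triple. Hence

$$\mathcal H(\Theta)=\sum_{a,b}\|A_aB_b\|^2+\sum_{b,c}\|B_bC_c\|^2+\sum_{c,a}\|C_cA_a\|^2. \tag{1}$$

Every quasigroup satisfies $3n^2\le\mathcal H_{\inf}\le3n^{7/3}$. The upper bound comes from rescaling the construction in Proposition 1 of HHJ. With matrix units $E_{ij}$ and a fixed $o\in Q$, multiply each of $A_a=E_{oa}$, $B_b=\sum_xE_{x,x\circ b}$ and $C_c=E_{co}$ by $n^{1/3}$. We write a complexity budget as $h=3Kn^2$.

**Notation.** For arrays indexed by symbols, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the unnormalized inner product and the Frobenius, operator and nuclear norms. A tensor $Z$ has slices $Z_a=(Z_{abc})_{b,c}$. Implicit constants are absolute, and $\tilde O$ hides powers of $\log n$.

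### 2.2 Formal Definitions

**Definition 1 (Description Length).** Consider lists of tables such that every quasigroup on $Q$ with $\mathcal H_{\inf}\le h$ differs from some member in at most $D$ cells. Let $L(n,h,D)$ be the binary logarithm of the smallest size of such a list.

For integer $h$, the condition $\mathcal H_{\inf}\le h$ is decidable by real quantifier elimination. A single computable decoder therefore achieves this length with $O(\log n)$ overhead.

**Definition 2 (Kernel and Realignment).** A *kernel* is a real positive semidefinite matrix $G$ indexed by pairs $(b,c)\in Q^2$. Its *realignment* is $G^\times_{(b,b'),(c,c')}=G_{(b,c),(b',c')}$. For a real $n\times n$ matrix $X$, set

$$|X|_G^2=\sum_{b,c,b',c'} X_{bc}\,G_{(b,c),(b',c')}\,X_{b'c'}=\langle X\otimes X,\,G^\times\rangle .$$

**Definition 3 (Load).** A real tensor $Z$ has *load at most $\Delta$* if $\|Z_a\|_{\rm op}\le1$ for all $a$, and each row $b$ and each column $c$ is nonzero in at most $\Delta$ slices.

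## 3 From Sensitivity to a Shared Kernel

The objective (1) controls only products of slices, so norm-based capacity bounds do not apply directly. We replace the factorization by a linear model in which all rows of the table share one feature map.

For $0<\tau\le\sqrt h$, put $J=\lceil\log_2(2h/\tau^2)\rceil$ and define the compact convex set

$$\mathcal G(h,\tau)=\big\{\text{kernels }G:\ \operatorname{Trace}G\le Jh^2/\tau,\ \ \|G^\times\|_*\le\sqrt2\,h^{3/2}\big\}.$$

**Lemma 1 (Kernel Extraction).** *Let $\Theta$ have any width, and suppose that the quantity (1) is at most $h$. There are real vectors $w_a$ and $\phi_{bc}$ such that $\sum_a\|w_a\|_2^2\le1$, the Gram matrix $G_\Theta$ of the $\phi_{bc}$ lies in $\mathcal G(h,\tau)$, and*

$$\Big|\sum_{a,b,c}Z_{abc}\big(\operatorname{Re}T_{abc}(\Theta)-\langle w_a,\phi_{bc}\rangle\big)\Big|\le4\sqrt{h\tau\Delta} \tag{2}$$

*for every $Z$ of load at most $\Delta$.*

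*Proof Sketch.* Split the space between $B$ and $C$ along the dyadic spectrum of $\sum_bB_b^\dagger B_b$. On each piece, change gauge by the fourth roots of the two outer Gram matrices, discarding their small eigenvalues. The full proof is in Appendix A.

By Cauchy–Schwarz, every real tensor $Z$ also satisfies

$$\sum_{a,b,c}Z_{abc}\langle w_a,\phi_{bc}\rangle\le\Big(\sum_a|Z_a|^2_{G_\Theta}\Big)^{1/2}. \tag{3}$$

The trace bound controls the cost of specifying the rows once the kernel is known. The nuclear-norm bound controls the cost of learning the kernel, through a standard regret estimate.

**Lemma 2 (Online Kernel Learning).** *Fix $m$ and $\rho$. There is a deterministic rule that chooses $G_t\in\mathcal G(h,\tau)$ from the losses $\ell_1,\dots,\ell_{t-1}$ with the following guarantee. If the losses are convex and $\rho$-Lipschitz for the norm $\|G^\times\|_*$, then for all $m'\le m$ and $G\in\mathcal G(h,\tau)$,*

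$$\sum_{t\le m'}\big(\ell_t(G_t)-\ell_t(G)\big)\le8\rho\,h^{3/2}\sqrt{m\ln n}.$$

## 4 Quasigroups: Complexity Controls Description Length

**Theorem 3 (Description-Length Law).** *Let $3n^2\le h\le3n^{7/3}$ and $0\le D\le n^2$, and put*

$$\Lambda(h,D)=\min\Big\{\frac{h^3}{D^{5/2}},\ h^{6/7}\Big\}.$$

*Then $L(n,h,D)=O\big(\Lambda(h,D)\log^4n\big)$. If $n$ is a power of two, $h\ge8n^2$ and $D\le n^2/64$, then also $L(n,h,D)=\Omega\big(\Lambda(h,D)\big)$.*

*Proof Sketch.* Two distant quasigroups are separated by a partial Latin square of load $O(\sqrt D)$. We describe a target by the mistakes that the online learner makes on such tests, followed by a point of a net in the learned feature space. The lower bound uses the next lemma. The full proof is in Appendix B.

**Lemma 4 (Many Tables of Low Complexity).** *Let $n\ge8$ and $k\le v\le n/2$ be powers of two. There are quasigroups $\delta^f$, indexed by $f\in\{0,1\}^{vk}$, with*

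$$\mathcal H_{\inf}(\delta^f)\le6n^2+16v^2k^{1/3}.$$

*Each bit of $f$ switches its own set of $4v/k$ cells between two values. All other cells are independent of $f$.*

**Exact and Approximate Descriptions.** Taking $D=0$, every quasigroup has an exact description of $\tilde O(\mathcal H_{\inf}^{6/7})$ bits. There are $2^{\Theta(n^2\log n)}$ Latin squares, so almost all of them have complexity $n^{7/3-o(1)}$. Taking $D=\varepsilon n^2$, the cost is $\tilde O(nK^3\varepsilon^{-5/2})$ bits. At fixed accuracy, this interpolates between groups at $K=1$ and arbitrary Latin squares at $K=n^{1/3}$.

**Corollary 5 (Sample Complexity).** *Let $1\le K\le n^{1/3}$ and $0<\varepsilon<1$. From $O(nK^3\varepsilon^{-7/2}\log^4n)$ independent uniform cells, some learner predicts every quasigroup with $\mathcal H_{\inf}\le3Kn^2$ with expected error rate at most $\varepsilon$.*

*Conversely, let $n$ be a power of two and $K\ge8/3$. If $(K^3/n)^{2/7}\le\varepsilon\le1/64$, every learner needs $\Omega(nK^3\varepsilon^{-7/2})$ such cells. At $\varepsilon=1/64$, even a learner that chooses its cells adaptively needs $\Omega(nK^3)$.*

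At fixed accuracy, the fraction of the table needed in the worst case is thus $K^3/n$, up to logarithms. This gives a precise form to the empirical association between complexity and generalization.

## 5 Quasigroups: Completion from Few Rows and Columns

The learner of Corollary 5 searches an exponentially long list. If the observations form whole rows and columns, convex optimization suffices. The factorization may even be approximate.

**Theorem 6 (Row–Column Completion).** *There is a randomized polynomial-time algorithm that, given $K\ge1$ and $0<\varepsilon<1$, reads*

$$O(K^3\varepsilon^{-4}\log n)\ \text{ random rows}\qquad\text{and}\qquad O\big(K^3\varepsilon^{-4}\log(2K/\varepsilon)\big)\ \text{ random columns}$$

*of a quasigroup $\delta$ and outputs a full table. Suppose that some $\Theta$, of any width, satisfies $\mathcal H(\Theta)\le3Kn^2$ and $\|T(\Theta)-\delta\|_F\le\eta n$. Then the expected error rate is at most $\varepsilon+4\eta$.*

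*Proof Sketch.* The sampled rows train a kernel under which a typical row is far from every doubly stochastic matrix that substantially disagrees with it. The sampled columns estimate each row in that geometry. Projecting the estimate onto the doubly stochastic matrices recovers the row. The full proof is in Appendix C.

The algorithm never computes $\Theta$. Its existence is used only in the analysis.

## 6 Beyond Quasigroups: Compression at the Floor and Failure Above It

By Theorem 11 of HHJ, merging identical rows and identical columns of a floor-attaining table leaves a product table $R\times S\to RS$. Here $R$ and $S$ are subsets of a group and $|RS|\le n$. HHJ ask how small a finite group can realize this table, and what uniform description lengths follow. We bound the description length without describing the group.

**Theorem 7 (Compression at the Floor).** *Every floor-attaining operation of order $n$ has an exact description of $O(n^{5/4}\log^2n)$ bits. For $0<\varepsilon<1$, it has a description of $O(\varepsilon^{-2}n\log^4n)$ bits that is correct on all but $\varepsilon n^2$ cells.*

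**Theorem 8 (No Small Group Realization).** *For $n=2\cdot9^\ell$ with $\ell\ge3$, there is a floor-attaining operation of order $n$ whose reduced table embeds in no group of order less than $2^{\sqrt{n/162}-1}$.*

Without cancellation, the objective leaves some products $B_bC_c$ and $C_cA_a$ unpenalized. These products can store arbitrary information.

**Theorem 9 (Failure Above the Floor).** *Let $n=qN$ with $q\ge2$. There are $q^{N^2}$ operations of order $n$ with*

$$\mathcal H_{\inf}\le3n^2\Big(\frac q{q-1}\Big)^{1/3}.$$

*Describing them requires $\Omega(n^2/q^2)$ bits, even if $n^2/4$ wrong cells are allowed.*

The quasigroup hypothesis of Theorem 3 therefore cannot be dropped. All three proofs are in Appendix D.

## 7 Conclusion

For quasigroups, algebraic complexity bounds information content at every scale, with sharp exponents. The cube of the normalized complexity governs approximate description length, sample complexity, and the number of rows and columns that determine most of the table. For general operations, compression holds at the floor and fails at every fixed factor above it.

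**Broader ML Implications.** A sensitivity budget limits what a model can express regardless of its width or parameter norms. The limit acts through a feature map that can be learned on a few symbols and reused for the others. Theorem 9 shows that this protection can disappear when sensitivity is measured only at the correct outputs.

**Limitations and Future Work.** The lower bounds are worst-case over a complexity class, and are proved for powers of two with $K\ge8/3$. Our learners are not minimizers of the regularized training loss, so we do not answer the exact recovery question of Huh (2026). For floor-attaining operations, the optimal exact description length remains between $n\log n$ and $\tilde O(n^{5/4})$.

**AI use statement.** This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A Deferred Proofs: The Shared Kernel

### A.1 Proof of Lemma 1

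**Spectral splitting.** Let $M=\sum_bB_b^\dagger B_b$. For $1\le j\le J$, let $\Pi_j$ be its spectral projection onto $[2^{j-1}\tau,2^j\tau)$. Let $\Pi_-$ and $\Pi_+$ be those onto $[0,\tau)$ and $[2^J\tau,\infty)$. Since $\sum_c\operatorname{Tr}(C_c^\dagger MC_c)\le h$ and $2^J\tau\ge h/\tau$,

$$\sum_b\|B_b\Pi_-\|^2\le\tau,\qquad\sum_c\|\Pi_+C_c\|^2\le\tau. \tag{4}$$

Put $U_j=\sum_bB_b\Pi_jB_b^\dagger$ and $V_j=\sum_cC_c^\dagger\Pi_jC_c$, and define

$$x_j=\sum_{a,b}\|A_aB_b\Pi_j\|^2,\qquad y_j=\sum_{b,c}\|B_b\Pi_jC_c\|^2,\qquad z_j=\sum_{c,a}\|\Pi_jC_cA_a\|^2 .$$

Each of these sequences has sum at most $h$. For $y_j$, this follows from $y_j=\sum_c\operatorname{Tr}(C_c^\dagger M\Pi_jC_c)$. The same identity gives $\operatorname{Tr}V_j\le y_j/(2^{j-1}\tau)$. Also $\operatorname{Tr}U_j\le2^j\tau\operatorname{Tr}\Pi_j$. Therefore

$$\operatorname{Tr}U_j\cdot\operatorname{Tr}V_j\le2y_j\operatorname{Tr}\Pi_j. \tag{5}$$

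**Change of gauge.** Let $P_j$ and $P'_j$ be the spectral projections of $U_j$ and $V_j$ onto $(\tau/J,\infty)$. Taking negative powers on their ranges, set

$$A^j_a=P'_jV_j^{1/4}A_aU_j^{1/4}P_j,\qquad B^j_b=U_j^{-1/4}P_jB_b\Pi_j,\qquad C^j_c=\Pi_jC_cP'_jV_j^{-1/4}.$$

Give $J$-tuples of matrices the real inner product $\sum_j\operatorname{Re}\operatorname{Tr}(X_j^\dagger Y_j)$, and define

$$w_a=h^{-1/2}\big((A_a^j)^\dagger\big)_j,\qquad\phi_{bc}=h^{1/2}\big(B_b^jC_c^j\big)_j .$$

**Norm bounds.** By Cauchy–Schwarz,

$$\sum_a\|A_a^j\|^2\le\sum_a\operatorname{Tr}\big((V_j^{1/2}A_a)^\dagger A_aU_j^{1/2}\big)\le\sqrt{z_jx_j}.$$

Summing over $j$ gives $\sum_a\|w_a\|_2^2\le1$. Next, $\sum_{b,c}\|B_b^jC_c^j\|^2\le(J/\tau)y_j$, so $\operatorname{Trace}G_\Theta\le Jh^2/\tau$.

By cyclicity of the trace,

$$(G_\Theta^\times)_{(b,b'),(c,c')}=h\sum_j\operatorname{Re}\operatorname{Tr}\Big(\big[(B_b^j)^\dagger B^j_{b'}\big]\,\big[C^j_{c'}(C_c^j)^\dagger\big]\Big).$$

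The $j$-th term is a matrix of inner products between a family indexed by $(b,b')$ and a family indexed by $(c,c')$. Its nuclear norm is at most the square root of the product of the two families' total squared norms. For the first family, this total is

$$\operatorname{Tr}\Big[\Big(\sum_bB_b^j(B_b^j)^\dagger\Big)^2\Big]=\operatorname{Tr}(P_jU_j)\le\operatorname{Tr}U_j.$$

For the second, it is likewise at most $\operatorname{Tr}V_j$. By (5) and Cauchy–Schwarz,

$$\|G_\Theta^\times\|_*\le h\sum_j\sqrt{2y_j\operatorname{Tr}\Pi_j}\le\sqrt2\,h^{3/2}.$$

**Approximation.** We have $\langle w_a,\phi_{bc}\rangle=\operatorname{Re}\sum_j\operatorname{Tr}(A_aP_jB_b\Pi_jC_cP'_j)$. Thus $\operatorname{Re}T_{abc}-\langle w_a,\phi_{bc}\rangle$ is the real part of

$$\begin{aligned}&\operatorname{Tr}\big([B_b\Pi_-][C_cA_a]\big)+\sum_j\operatorname{Tr}\big([(I-P_j)B_b\Pi_j][\Pi_jC_cA_a]\big)\\&\quad+\operatorname{Tr}\big([\Pi_+C_c][A_aB_b]\big)+\sum_j\operatorname{Tr}\big([\Pi_jC_c(I-P'_j)][A_aP_jB_b\Pi_j]\big).\end{aligned}$$

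In each of the four terms, the first bracket has total squared norm at most $\tau$, by (4) or by the choice of the projections. The second has total squared norm at most $h$. For the last term, this uses $P_jU_jP_j\preceq U_j$.

The first two terms have the form $\langle u_b,v_{ca}\rangle$. Since $\|Z_a\|_{\rm op}\le1$,

$$\sum_a\Big|\sum_{b,c}Z_{abc}\langle u_b,v_{ca}\rangle\Big|\le\sum_a\Big(\sum_{b:\,Z_{ab\cdot}\ne0}\|u_b\|^2\Big)^{1/2}\Big(\sum_c\|v_{ca}\|^2\Big)^{1/2}\le\sqrt{\Delta\tau h}.$$

The other two are bounded in the same way, with $b$ and $c$ exchanged. This proves (2). ∎

### A.2 Proof of Lemma 2

For $1<p\le2$, half the squared Schatten $p$-norm is $(p-1)$-strongly convex for that norm (Ball et al., 1994). Take $p=1+1/(2\ln n)$. On $n^2\times n^2$ matrices, $\|\cdot\|_p\le\|\cdot\|_*\le e\|\cdot\|_p$. Hence $\mathcal R(G)=\frac12\|G^\times\|_p^2$ is $\sigma$-strongly convex for $\|G^\times\|_*$, where $\sigma=1/(2e^2\ln n)$. Moreover, $0\le\mathcal R\le h^3$ on $\mathcal G(h,\tau)$.

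Let $G_t$ minimize $\mu\mathcal R+\sum_{i<t}\ell_i$ over this set. The regret of this rule is at most $\mu h^3+m\rho^2/(\mu\sigma)$ (Shalev-Shwartz, 2012, Theorem 2.11). The best $\mu$ gives $2\sqrt2\,e\,\rho h^{3/2}\sqrt{m\ln n}$, and $2\sqrt2\,e<8$. ∎

## B Deferred Proofs: The Description-Length Law

### B.1 Upper Bound in Theorem 3

Let $\mathcal C$ be the class of quasigroups with $\mathcal H_{\inf}\le h$. We prove that

$$L(n,h,D)=O(h^3D^{-5/2}\log^4n)\qquad\text{for integers }1\le D\le n^2. \tag{6}$$

This suffices. Listing the wrong cells gives $L(n,h,0)\le L(n,h,D)+O(D\log n)$. The choice $D=\min\{\lceil h^{6/7}\rceil,n^2\}$ then gives $L(n,h,0)=O(h^{6/7}\log^4n)$, and $L$ is nonincreasing in $D$.

After doubling $h$ in the estimates below, we may fix for each $\delta\in\mathcal C$ an exact factorization $\Theta$ with $\mathcal H(\Theta)\le h$.

**Step 1: Sparse tests.** Put $\Delta=\lceil4\sqrt D\rceil$. Let $\Psi$ consist of the $\{0,\pm1\}$-valued tensors whose support satisfies three conditions:

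- it has at most $D$ triples;
- no two of its triples agree in two coordinates;
- each value of $b$, and each value of $c$, occurs in at most $\Delta$ triples.

The slices of such a tensor are signed partial permutation matrices, so its load is at most $\Delta$. Define the seminorm $\|X\|_\Psi=\max_{\psi\in\Psi}\langle\psi,X\rangle$.

Suppose that $\delta,\delta'\in\mathcal C$ differ in at least $D$ cells. Choose $D$ triples in $\operatorname{supp}\delta\setminus\operatorname{supp}\delta'$. Call a coordinate value *heavy* if it occurs in more than $\Delta$ of them, and *light* otherwise. Each coordinate has at most $\sqrt D/4$ heavy values. Two coordinates determine a triple, so at most $3D/16$ triples have two heavy coordinates. Hence one fixed pair of coordinates is light in at least $13D/48>D/4$ triples.

After a cyclic rotation of the coordinates, these triples form a member of $\Psi$, and $\|\delta-\delta'\|_\Psi>D/4$. By (1), rotation preserves $\mathcal C$.

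Suppose now that $\mathcal C$ can be partitioned into $W$ sets of $\Psi$-diameter at most $D/4$. Label each $\delta$ by the three sets containing its rotations. Tables with equal labels differ in fewer than $D$ cells, so $L(n,h,D)\le3\log_2W$. It remains to construct the partition.

**Step 2: Describing a kernel.** Set $\xi=D/24$ and $\tau=\xi^2/(16h\Delta)$. Then $\tau\le\sqrt h$, $J=O(\log n)$, and the right side of (2) equals $\xi$. For $\psi,\psi'\in\Psi$ and $I\subseteq Q$, write $M_I=\sum_{a\in I}\psi_a\otimes\psi'_a$. Call $G\in\mathcal G(h,\tau)$ *adequate* for $\delta$ if

$$\langle M_Q,\,G_\Theta^\times-G^\times\rangle\le\xi^2\qquad\text{for all }\psi,\psi'\in\Psi. \tag{7}$$

We run the rule of Lemma 2 until $G_t$ is adequate. Suppose that $\psi,\psi'$ violate (7) at time $t$.

Assign each $a$ independently and uniformly to one of $\Delta$ blocks. For a fixed block and a fixed $b$, the number of slices $\psi_a$ in the block with nonzero row $b$ is binomial with mean at most one. It reaches an integer $\rho$ with probability at most $1/\rho!$. The same holds for each column $c$. For a fixed $\rho=O(\log n)$, a union bound over these $2n\Delta$ events gives an assignment in which every block $I$ has all absolute row and column sums of $M_I$ at most $\rho$. Hence $\|M_I\|_{\rm op}\le\rho$.

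Let $s(I)$ count the nonzero entries of $\psi$ and $\psi'$ with $a\in I$. Put $u(I)=1+\Delta s(I)/(2D)$. These weights sum to at most $2\Delta$, so some block satisfies

$$\langle M_I,\,G_\Theta^\times-G_t^\times\rangle\ge\frac{\xi^2}{2\Delta}\,u(I).$$

Record the $s(I)$ entries of this block, set $u_t=u(I)$, and give the learner the $\rho$-Lipschitz loss $\ell_t(G)=-\langle M_I,G^\times\rangle$.

Take the horizon

$$m=\big\lfloor(16\rho\Delta h^{3/2}/\xi^2)^2\ln n\big\rfloor+1=O(h^3D^{-3}\log^3n).$$

After any $m'\le m$ rounds, Lemma 2 with comparator $G_\Theta$ gives

$$\sum_{t\le m'}u_t\le\frac{16\rho\Delta h^{3/2}}{\xi^2}\sqrt{m\ln n}<m .$$

Since $u_t\ge1$, the process stops in fewer than $m$ rounds. It records at most $2Dm/\Delta\le m\sqrt D$ entries. The record determines the losses, and hence the final kernel. Thus every $\delta\in\mathcal C$ has an adequate kernel specified by

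$$O(m\sqrt D\log n)=O(h^3D^{-5/2}\log^4n)\ \text{ bits}.$$

**Step 3: Describing the rows.** Write the adequate kernel $G$ as the Gram matrix of vectors $\hat\phi_{bc}\in\mathbb R^{n^2}$. For $v=(v_a)_{a\in Q}$, put $(\Phi v)_{abc}=\langle v_a,\hat\phi_{bc}\rangle$.

Inequality (2) extends to $\psi\in\operatorname{conv}\Psi$ by linearity. Inequality (7) extends to $\psi=\psi'\in\operatorname{conv}\Psi$ by bilinearity. Together with (3), they give

$$\langle\psi,\delta\rangle\le\xi+\Big(\sum_a|\psi_a|_{G_\Theta}^2\Big)^{1/2}\le2\xi+\Big(\sum_a|\psi_a|_G^2\Big)^{1/2}=2\xi+\max_{\|v\|_2\le1}\langle\psi,\Phi v\rangle .$$

By the minimax theorem, some $v$ in the unit ball satisfies $\|\delta-\Phi v\|_\Psi\le2\xi$.

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states that, for any seminorm $\nu$, the Euclidean unit ball is covered by $\exp O\big((\mathbb E\,\nu(g)/\xi)^2\big)$ balls of $\nu$-radius $\xi$. Here $g$ is a standard Gaussian vector. We take $\nu(v)=\|\Phi v\|_\Psi$.

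Write $(\Phi g)_{abc}=\|\hat\phi_{bc}\|_2\,\gamma_{abc}$, with each $\gamma_{abc}$ standard normal. A member of $\Psi$ has at most $D$ nonzero entries and uses each pair $(b,c)$ at most once. Hence

$$\mathbb E\,\nu(g)\le\sqrt{D\operatorname{Trace}G}\ \,\mathbb E\max_{a,b,c}|\gamma_{abc}|=O\Big(\sqrt{D\,(Jh^2/\tau)\log n}\Big).$$

The logarithm of the size of the cover is therefore $O(h^3D^{-5/2}\log^2n)$.

The kernel and one member of this cover determine $\delta$ to within $3\xi=D/8$ in $\|\cdot\|_\Psi$. This gives the partition required in Step 1 and proves (6). ∎

### B.2 Proof of Lemma 4

Identify $Q$ with a vector space over $\mathbb F_2$, with addition tensor $\delta^0$. Choose a subspace $Q_0=\Gamma_1\times\Gamma_2\times\mathbb F_2$ with $|\Gamma_1|=v/k$ and $|\Gamma_2|=k$. Write elements of $Q_0$ as $a=(x,y,i)$, $b=(x',y',i')$ and $c=(x'',y'',i'')$.

For $f:\Gamma_1\times\Gamma_2^2\to\{0,1\}$, define $a\circ b=a+b+(0,0,f(x,y,y'))$ when $a,b\in Q_0$, and $a\circ b=a+b$ otherwise. This is a quasigroup, and each bit of $f$ controls $4v/k$ cells. The difference $\delta^f-\delta^0$ vanishes outside $Q_0^3$. On $Q_0^3$ it equals

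$$-(-1)^{i+i'+i''}f(x,y,y')\ \mathbb I\{x+x'=x'',\ y+y'=y''\}. \tag{8}$$

We realize $\delta^0$ and (8) in two diagonal blocks of size $n/2$. Both $T$ and the objective (1) add over blocks, with all traces normalized by $n$.

**First block.** We use the triangle construction of Ruzsa and Szemerédi (1978). Index the characters of $Q$ as $\chi_{u,s}$, where $u\in\mathbb Z_{n/2}$ and $s\in\{0,1\}$. Set

$$A_a=\sum_{u,s}\chi_{u,s}(a)E_{u,u+s},\qquad B_b=\sum_{u,s}\chi_{u,s}(b)E_{u+s,u+2s},\qquad C_c=\sum_{u,s}\chi_{u,s}(c)E_{u+2s,u}.$$

Three terms with steps $s,s',s''$ contribute to the trace only if $s+s'\equiv2s''\pmod{n/2}$. This forces $s=s'=s''$, and then the three values of $u$ agree. The block therefore outputs $\frac1n\sum_\chi\chi(a+b+c)=\delta^0_{abc}$.

Character orthogonality gives $\sum_aA_a^\dagger A_a=\sum_aA_aA_a^\dagger=2nI_{n/2}$, and likewise for $B$ and $C$. The block contributes $6n^2$ to (1).

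**Second block.** Let $\lambda$ be the sum of $n/(2v)$ copies of the regular representation of $\Gamma_1$. Its dimension is $n/(2k)$. Put $\alpha=(2k)^{1/3}$. Use zero slices outside $Q_0$, and on $Q_0$ set

$$A_a=-\alpha(-1)^i\lambda(x)\otimes\sum_{z\in\Gamma_2}f(x,y,z)E_{y+z,z},$$

$$B_b=\alpha(-1)^{i'}\lambda(x')\otimes E_{y',0},\qquad C_c=\alpha(-1)^{i''}\lambda(x'')\otimes E_{0,y''}.$$

The output is (8). Each nonzero product in (1) is $\alpha^2$ times a unitary tensored with a matrix unit, so its squared norm is $\alpha^4/(2k)=\alpha$. The block contributes at most $3(2v)^2\alpha\le16v^2k^{1/3}$. ∎

### B.3 Lower Bound in Theorem 3

Put $D_*=\max\{D,\,h^{6/7}/192\}$, so that $1\le D_*\le n^2/64$. Choose a power of two $v$ with $2D_*<v^2\le8D_*$. Then $v\le n/2$ and $v^2\le h/64$. Let $k$ be the largest power of two not exceeding $\min\{v,\,(h/(64v^2))^3\}$.

The tables of Lemma 4 have complexity at most $6n^2+h/4\le h$. Since $D_*^{7/2}=\Omega(h^3)$,

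$$vk\ge\tfrac12\min\Big\{v^2,\frac{h^3}{64^3v^5}\Big\}=\Omega\big(h^3D_*^{-5/2}\big)=\Omega\big(\Lambda(h,D)\big).$$

If $\delta^f$ and $\delta^{f'}$ are both within $D$ cells of one table, they differ in fewer than $v^2$ cells. Then $f$ and $f'$ differ in fewer than $vk/4$ bits. By the entropy bound for Hamming balls, one table serves at most $2^{0.82vk}$ values of $f$. Hence $L(n,h,D)\ge0.18\,vk$. ∎

### B.4 Proof of Corollary 5

Following Benedek and Itai (1991), take an optimal list for $D=\varepsilon n^2/4$. Return a member with the fewest errors on the $N$ observed cells. Chernoff bounds and a union bound over the list give expected error at most $\varepsilon/2+O\big((1+L(n,h,D))/N\big)$. Theorem 3 gives the upper bound.

For the converse, use the family of B.3 with $D=\varepsilon n^2$ and uniformly random $f$. The hypotheses give $D_*=D$. A cell reveals at most one bit of $f$. A cell controlled by an unrevealed bit is mispredicted with probability at least $1/2$. If at least half the bits are unrevealed in expectation, the expected number of errors is thus at least $v^2>\varepsilon n^2$.

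This happens with at most $vk/2$ adaptive queries. It also happens with at most $kn^2/(8v)$ uniform cells, because each lands in $Q_0^2$ with probability $4v^2/n^2$. Finally, $vk=\Omega(nK^3\varepsilon^{-5/2})$ and $v^2\le8\varepsilon n^2$. ∎

## C Deferred Proofs: Row–Column Completion

Put $\theta=\varepsilon/23$, $h=3Kn^2$ and $\tau=\theta^2n^3/h$. Then $J=O(\log(K/\theta))$. Let $\mathcal P$ be the set of doubly stochastic $n\times n$ matrices. It contains each permutation matrix $\delta_a$. Define

$$e_a(X)=\tfrac1n\langle\delta_a-X,\delta_a\rangle=1-\tfrac1n\sum_bX_{b,a\circ b},$$

$$\ell_a(G)=\max_{X\in\mathcal P}\Big[e_a(X)-\frac{|\delta_a-X|_G^2}{\theta n^3}\Big],\qquad\bar\ell=\frac1n\sum_a\ell_a .$$

The loss $\ell_a$ depends only on row $a$. It is convex, being a maximum of affine functions. Since $\|\delta_a-X\|_{\rm op}\le2$, it is $4/(\theta n^3)$-Lipschitz for $\|G^\times\|_*$.

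**A good kernel exists.** Let $X_a$ attain the maximum for $G_\Theta$, and put $Z_a=\delta_a-X_a$. Then $Z/2$ has load at most $n$, and $\|Z\|_F\le2n$. Write $S=n^{-4}\sum_a|Z_a|_{G_\Theta}^2$. By the approximate fit, (2) and (3),

$$\frac1n\sum_ae_a(X_a)=n^{-2}\langle Z,\delta\rangle\le2\eta+8\theta+\sqrt S .$$

Hence $\bar\ell(G_\Theta)\le2\eta+8\theta+\sqrt S-S/\theta\le2\eta+9\theta$.

**Rows.** Draw $a_1,\dots,a_m$ independently and uniformly. Run the rule of Lemma 2 on the losses $\ell_{a_t}$, and let $\bar G$ be the average of $G_1,\dots,G_m$. The regret is at most $32(3K)^{3/2}\theta^{-1}\sqrt{m\ln n}$. This is at most $\theta m$ for a suitable $m=O(K^3\theta^{-4}\log n)$. Since $G_t$ is independent of $a_t$, convexity gives

$$\mathbb E\,\bar\ell(\bar G)\le2\eta+10\theta .$$

**Columns.** Draw $b_1,\dots,b_s$ independently and uniformly, where $s=\lceil27JK^3\theta^{-4}\rceil$. For each $a$, the matrix $Y_a=\frac ns\sum_iE_{b_i,\,a\circ b_i}$ has mean $\delta_a$. Given $\bar G$, independence gives

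$$\mathbb E\,|Y_a-\delta_a|_{\bar G}^2\le\frac ns\sum_b\bar G_{(b,a\circ b),(b,a\circ b)} .$$

Because $\delta$ is a quasigroup, the average of the right side over $a$ is $\operatorname{Trace}(\bar G)/s\le\theta^2n^3$.

**Prediction.** Let $\hat X_a$ minimize $|X-Y_a|_{\bar G}$ over $\mathcal P$. Projection onto a convex set containing $\delta_a$ gives $|\hat X_a-\delta_a|_{\bar G}\le|Y_a-\delta_a|_{\bar G}$. By the definition of the loss,

$$\mathbb E\,\frac1n\sum_ae_a(\hat X_a)\le\mathbb E\,\bar\ell(\bar G)+\frac{\theta^2n^3}{\theta n^3}\le2\eta+11\theta .$$

At cell $(a,b)$, predict a symbol $c$ maximizing $(\hat X_a)_{bc}$. An error forces $(\hat X_a)_{b,a\circ b}\le1/2$. The expected error rate is therefore at most $4\eta+22\theta$.

**Running time.** If $m\ge n$ or $s\ge n$, read the whole table. Otherwise all parameters are polynomially bounded. Evaluating $\ell_a$ and finding $\hat X_a$ are convex quadratic programs. Each $G_t$ minimizes a strongly convex function over an explicit convex set in $O(n^4)$ variables. The ellipsoid method solves these problems to inverse-polynomial accuracy, which adds at most $\theta$ to the error bound. This proves Theorem 6. ∎

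## D Arbitrary Binary Operations

### D.1 Compression at the Floor

**Lemma 10 (Encoding Partial Translations).** *Let $X$ and $Y$ be labeled subsets of a group, each of size at most $v$. Let $g_1,\dots,g_q$ be group elements whose domains $X_i=\{x\in X:g_ix\in Y\}$ are nonempty. There are integers $0\le u_i\le|X_i|^2$ with $\sum_iu_i\le2v^2\log_2(2v^2)$ such that a decoder knowing only the labels recovers all the partial maps $x\mapsto g_ix$ from at most $\sum_i(1+u_i/|X_i|)$ of their values.*

*Proof.* Build a graph on $X^2\sqcup Y^2$. At stage $i$, add the matching that joins $(x,x')$ to $(g_ix,g_ix')$ for $x,x'\in X_i$. The ratio $x^{-1}x'$ is constant on components.

Let $u_i$ count the new edges that join different components of the previous graph. Charge each such edge to its endpoint in the smaller component. A vertex is charged at most once per stage, and its component then at least doubles. This bounds $\sum_iu_i$.

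Choose $x\in X_i$ that is the first coordinate of at most $u_i/|X_i|$ of these edges. Send the value at $x$, and the value at $x'$ for each such edge. The decoder also assigns $x'\mapsto y'$ whenever $(x,x')$ and $(g_ix,y')$ were already connected. Equality of ratios makes each such assignment correct, and every unsent value is found this way. The decoder can then update the graph. ∎

**Proof of Theorem 7.** The row and column classes cost $O(n\log n)$ bits. Each transmitted value costs $O(\log n)$ bits. Inverting all group elements transposes a product table, so any such table may be assumed to have $r\le s$, where $r$ and $s$ are its numbers of rows and columns.

*Exact description.* Apply Lemma 10 with $X=S$, $Y=RS$ and $g_i$ ranging over $R$. Every domain has size $s$, so $O(n+n^2\log n/s)$ values suffice.

Alternatively, take $X=S^{-1}$, $Y=R$ and $g_i$ ranging over $RS$. These maps also determine the table, since $cb^{-1}=a$ means $ab=c$. Using $u_i/|X_i|\le\sqrt{u_i}$ and Cauchy–Schwarz, $O(n+s\sqrt{n\log n})$ values suffice.

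Use the first code if $s\ge n^{3/4}$ and the second otherwise. Either way, the cost is $O(n^{5/4}\log^2n)$ bits.

*Approximate description.* First consider any subtable $R'\times S'$ of size $r\times s$, with $r\le s$. Put $m=\lceil n/(\varepsilon s)\rceil$. If $r\le m$, send it in full.

Otherwise choose $m$ reference rows greedily, each adding as many new outputs as possible, and send their $ms\le2n/\varepsilon$ values. The gains are nonincreasing and sum to at most $n$. Every other row therefore has at most $n/m\le\varepsilon s$ outputs missing from the reference rows.

For each row $a$ and reference row $a_0$ with $|aS'\cap a_0S'|\ge\varepsilon s/m$, encode the partial map $b\mapsto a_0^{-1}ab$ from $S'$ to itself. By Lemma 10, all these maps together cost

$$rm+O\big(sm\log n/\varepsilon\big)=O(\varepsilon^{-2}n\log n)$$

values. The omitted overlaps contain at most $\varepsilon s$ cells of each row. Thus at most $2\varepsilon rs$ cells remain undetermined.

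It remains to account for class sizes. Sort the row classes by size, $p_1\ge p_2\ge\cdots$, and group their ranks into blocks $[2^i,2^{i+1})$. Then $\sum_i2^ip_{2^i}\le2n$. Do the same for columns, and encode each of the $O(\log^2n)$ resulting subtables as above. At most $2\varepsilon(2n)^2$ cells of the original table are wrong. Replacing $\varepsilon$ by $\varepsilon/8$ completes the proof. ∎

### D.2 Proof of Theorem 8

Put $p=3^\ell$, $m=3^{\ell-2}-1$ and $N=2^mp$. Starting from $e_0=1$, double $m-1$ times and then triple $\ell$ times. This gives $e_0,\dots,e_q$, with $q=m-1+\ell$ and $e_q=N/2$. Note that $q+1\le p/2$.

Let $X$ and $Z$ be the $p\times p$ shift and clock matrices. The products $X^iZ^j$ with $0\le i,j<p$ are orthonormal. Define the faithful representation

$$\pi(e)=X^e\otimes\operatorname{diag}(1,\zeta^e)$$

of $\mathbb Z_N$, where $\zeta$ is a primitive $2^m$-th root of unity. Its trace vanishes if $p\nmid e$ or $e\equiv N/2$. In dimension $n=2p^2$, take

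$$R=\{X^i\otimes\pi(ue_i):0\le i\le q,\ 0\le u\le3\},\qquad S=\{Z^j\otimes\pi(u'e_j):0\le j\le q,\ 0\le u'\le1\}.$$

Then $|RS|\le8(q+1)^2\le n$.

**Floor attainment.** Products with different $(i,j)$ are orthogonal. Products with the same $(i,j)$ differ by $I\otimes\pi(e)$, where $e=ue_i+u'e_j$, $|u|\le3$ and $|u'|\le1$. We claim that $p\mid e$ implies $2^{m-1}\mid e$.

A nonzero summand of $e$ has the form $\pm2^x3^y$ with $x\le m$, and $y\le1$ unless $x\ge m-1$. Suppose that $p\mid e$ and some summand is not divisible by $2^{m-1}$. That summand has $y\le1$. The other must then be $\pm2^{x'}3^y$, with $2^{x-x'}\equiv\pm1\pmod{3^{\ell-1}}$. The order of $2$ modulo $3^{\ell-1}$ is $2(m+1)$, so $x=x'$. Thus $e$ is $0$ or $\pm2^{x+1}3^y$, and $p\mid e$ forces $e=0$. This proves the claim.

Hence $p\mid e$ implies $e\equiv0$ or $N/2\pmod N$, so distinct elements of $RS$ are orthonormal. Choose surjections $Q\to R$ and $Q\to S$ and an injection $RS\to Q$. They define an operation with reduced table $R\times S\to RS$. Use the elements of $R$ and $S$ as input slices, the adjoints of the products as output slices, and zero for unused outputs. This factorization is exact and has $\mathcal H=3n^2$.

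**Group order.** Suppose that injections $\alpha,\beta,\gamma$ into a group satisfy $\alpha(a)\beta(b)=\gamma(ab)$. Write $\alpha(i,e)$ and $\beta(j,e)$ for the images of $X^i\otimes\pi(e)$ and $Z^j\otimes\pi(e)$. Put $g_j=\beta(j,e_j)\beta(j,0)^{-1}$.

Equal products give $\alpha(i,e+e_j)=\alpha(i,e)g_j$ whenever both sides are defined. Taking $j=i$ gives $\alpha(i,ue_i)=\alpha(i,0)g_i^u$. Taking $j=i+1$ and $e=0$ then gives $g_{i+1}=g_i^{e_{i+1}/e_i}$. Hence $g_q=g_0^{N/2}$.

We have $g_q^2=1$ because $2e_q=N$, and $g_q\ne1$ because $\beta$ is injective. The order of $g_0$ therefore divides $N$ but not $N/2$. It is a multiple of $2^m$, and $m=\sqrt{n/162}-1$. ∎

### D.3 Proof of Theorem 9

Let $Q=\mathbb Z_N\times[q]$. For any $F:\mathbb Z_N^2\to[q]$, define

$$(x,i)\circ(y,j)=\big(x+y,\ F(x,y)\big).$$

Let $\lambda$ be the sum of $q-1$ copies of the regular representation of $\mathbb Z_N$. Put $\alpha=(q/(q-1))^{1/3}$. For $t>0$, define slices of width $n$ by

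$$A_{(x,i)}=\alpha\lambda(x)\oplus tE_{x0},\qquad B_{(y,j)}=\alpha\lambda(y)\oplus tE_{0y},$$

$$C_{(z,l)}=\alpha\lambda(-z)\oplus\Big(-\frac n{t^2}\sum_{x+y=z,\ F(x,y)\ne l}E_{yx}\Big).$$

The first block outputs $\mathbb I\{x+y=z\}$. The second subtracts $\mathbb I\{x+y=z,\ F(x,y)\ne l\}$. The factorization is therefore exact.

On a supported triple, row $y$ and column $x$ of the second block of $C_{(z,l)}$ vanish. That block contributes nothing to $\|B_bC_c\|^2$ or $\|C_cA_a\|^2$, and it contributes $t^4/n$ to $\|A_aB_b\|^2$. The first block contributes $\alpha$ to each term. Letting $t\to0$ gives $\mathcal H_{\inf}\le3\alpha n^2$.

Finally, fix any table and choose $F$ uniformly. The error rate of the table is an average of $N^2$ independent variables in $[0,1]$, each with mean at least $1/2$. By Hoeffding's inequality, it is at most $1/4$ with probability at most $e^{-N^2/8}$. A list that serves every $F$ thus has at least $e^{N^2/8}$ members. ∎
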